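\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nw}[1]{\lVert #1\rVert_\omega}
\newcommand{\ns}[1]{\lVert #1\rVert_*}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Tight Length Bounds for Directed Hypergraph Diffusion\\
and Nonlinear Dirichlet Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

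\begin{abstract}
Chan, Tang, Wu and Zhang defined a diffusion process on directed hypergraphs
with stationary vertices, and showed that it is a continuous subgradient method
for semi-supervised learning. We ask how far this process travels on its way to
an optimal solution. The known weight-independent bounds come from the general
theory of convex gradient flows, and are exponential in the number $n$ of
vertices.

We show that the length of the trajectory is $O(n)$ times the initial distance
to the optimal set, for all edge and vertex weights. This is tight already for
directed normal graphs. The upper bound holds for every nonlinear Dirichlet
form on $n$ points, and also for the proximal point method and gradient
descent. The method gives two further results.

1. For every convex submodular function on $\R^n$, the corresponding ratio is
$O(n^2)$.

2. Every nonlinear Dirichlet form on $n$ points satisfies a
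Kurdyka--{\L}ojasiewicz inequality with a weight-independent polynomial bound.
For general convex functions this inequality fails even in the plane.

The main tool splits a supporting hyperplane of a convex submodular function
into two-variable minorants, without cancellation.
\end{abstract}

\section{Introduction}

Heat diffusion on an undirected graph with $n$ vertices takes a fairly direct
route to equilibrium. It moves monotonically along $n$ orthogonal eigenvectors,
so its length is at most $\sqrt n$ times the distance between its endpoints.
The weights can make the process arbitrarily slow, but they cannot make its
route long.

For hypergraphs~\cite{Lou15,CLTZ18} and directed graphs~\cite{Yos16}, the
diffusion operator is nonlinear and there is no eigenbasis. Chan, Tang, Wu and
Zhang~\cite{CTWZ17} unified these models and added stationary vertices. In
their description, the process follows the heat equation of an auxiliary graph,
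which changes as groups of vertices merge and split. They also showed that the
process is a continuous subgradient method for the learning objective
of~\cite{HSJR13,ZHTC17}, and that the objective converges to its minimum. This
leaves the question of whether the repeated changes of graph can send the
process on a long detour. We determine the worst case up to a constant factor.

\head{Directed Hypergraphs.}
In a directed hypergraph $H=(V,E,w)$, each edge $e$ has a non-empty tail
$\mathsf T_e\subseteq V$, a non-empty head $\mathsf H_e\subseteq V$ and a
weight $w_e\ge0$. For a density vector $f\in\R^V$, write
\[
\Delta_e(f):=\max_{u\in\mathsf T_e}f_u-\min_{v\in\mathsf H_e}f_v,
\qquad
\Q(f):=\frac12\sum_{e\in E}w_e\big([\Delta_e(f)]^+\big)^2 ,
\]
where $[x]^+:=\max\{x,0\}$. The densities on a possibly empty set $T$ of
\emph{stationary} vertices are fixed. We regard $\Q$ as a function on $\R^N$,
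where $N:=V\setminus T$ and $n:=|N|$. Each $u\in N$ has a weight $\omega_u>0$,
and $\nw f^2:=\sum_{u\in N}\omega_uf_u^2$. The diffusion process
of~\cite{CTWZ17} is the gradient flow of $\Q$ in this norm.

\head{Potentials with a Maximum Principle.}
A \emph{potential} is a convex function $\Phi:\R^N\to\R$ that attains its
minimum. It is \emph{submodular} if
\[
\Phi(f\vee g)+\Phi(f\wedge g)\le\Phi(f)+\Phi(g)\qquad\text{for all }f,g,
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. It is
\emph{Markovian} if the function $\widehat\Phi(f,c):=\Phi(f-c\vec1)$ is
submodular on $\R^N\times\R$. Setting $c=0$ shows that a Markovian potential is
submodular.

Submodular potentials are those whose gradient flow preserves the
coordinatewise order. Markovian potentials are those whose flow is, in
addition, non-expansive in the maximum norm. They are known as \emph{nonlinear
Dirichlet forms} in analysis~\cite{CG03} and as \emph{L$^\natural$-convex
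functions} in optimization~\cite{Mur03}. The form $\Q$ is Markovian
(Lemma~\ref{lem:Q}). So is any potential that is a sum of convex functions of
coordinates $f_u$ and differences $f_u-f_v$, such as total variation,
$p$-Laplacian energies and the dual objective of matrix scaling.

\subsection{Our Contributions and Techniques}

The \emph{length} of a flow is $\int_0^\infty\nw{f'(t)}\,dt$. Unless stated
otherwise, $R$ is the distance in $\nw\cdot$ from the starting point to the set
of minimizers.

\head{Existing Approaches and Their Limits.}
Manselli and Pucci~\cite{MP91} proved that every convex gradient flow in $\R^n$
has length at most $n^{O(n)}R$; see also~\cite{DDDL15}. Gupta, Balakrishnan and
Ramdas~\cite{GBR21} obtained the tight order $\sqrt n\,R$ for quadratic and for
separable functions, and other bounds in terms of a condition number. To our
knowledge, no subexponential weight-independent bound was known for the
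diffusion process of~\cite{CTWZ17}.

\begin{theorem}[Linear Length (Section~\ref{sec:length})]\label{th:main}
For every Markovian potential and all vertex weights, the gradient flow has
length at most $600(n+1)R$. In particular, this holds for the diffusion process
on every directed hypergraph with stationary vertices.

The same bound holds for the proximal point method with arbitrary step sizes,
and for gradient descent with step sizes at most $\frac1{2\lambda}$ if the
gradient is $\lambda$-Lipschitz.
\end{theorem}

\begin{theorem}[Matching Lower Bound (Section~\ref{sec:lower})]\label{th:lower}
For every $n$ divisible by $3$, there is a directed normal graph with loops on
$n$ vertices, none of them stationary, on which some diffusion process has
length at least $nR/40>0$. The vertex weights are the weighted degrees.
\end{theorem}

Direction matters here. On undirected hypergraphs without stationary vertices,
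the length is $O(\sqrt{n\log n})\,R$ (Proposition~\ref{prop:undirected}).

\head{Proof Intuition.}
Place a minimizer at the origin and fix a threshold $\eps$. If the hyperplane
supporting the current sublevel set is at distance at least $\eps$ from the
origin, then each unit of length decreases $\nw f^2$ by $\Omega(\eps)$. This
accounts for length $O(R^2/\eps)$.

Otherwise, we split the hyperplane into constraints of the form
$f_u-f_v\le b$, which the process violates now and satisfies forever once the
potential has dropped enough. There are $O(n^2)$ pairs $(u,v)$, and the
relevant offsets are small, so these constraints account for length
$O(n^2\eps)$. Balancing the two terms gives $O(nR)$. A constraint responsible
for a fraction $\theta$ of the potential takes effect only after about
$\log\frac1\theta$ halvings of the potential. This delay costs no logarithmic
factor, because the splitting has no cancellation.

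\head{(1) Order Preservation Alone.}
Without the Markov property, the two-variable constraints can have arbitrary
slopes. The length is still polynomial.

\begin{theorem}[Submodular Potentials (Section~\ref{sec:submodular})]
\label{th:sub}
For every submodular potential, the processes in Theorem~\ref{th:main} have
length $O(n^2)R$.
\end{theorem}

\head{(2) Applications to Descent Methods.}
The Kurdyka--{\L}ojasiewicz inequality is the standard tool for proving that
descent methods have finite length. It is usually derived from analyticity or
o-minimal definability~\cite{Kur98}, and it fails for some convex functions on
$\R^2$~\cite{BDLM10}. The Markov property is enough to guarantee it. Below,
$\ns p^2:=\sum_u p_u^2/\omega_u$ is the dual norm.

\begin{theorem}[Kurdyka--{\L}ojasiewicz Inequality (Section~\ref{sec:apps})]
\label{th:KL}
Let $\Phi$ be a Markovian potential with a minimizer $f^*$, and let $R>0$.
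There is a continuous concave function $\Psi:[0,\infty)\to[0,16n(n+1)R]$, of
class $C^1$ on $(0,\infty)$ and with $\Psi(0)=0$, such that
\[
\Psi'\big(\Phi(f)-\Phi(f^*)\big)\cdot\ns p\ge1
\]
whenever $\nw{f-f^*}\le R$, $\Phi(f)>\Phi(f^*)$ and $p\in\partial\Phi(f)$.
\end{theorem}

The minimizer of $\Q$ need not be unique, so an arbitrary solver need not
return the labeling that the diffusion selects. We show that the whole
trajectory, including its limit, can be followed within error $\eps R$ by
$O(n^2/\eps^2)$ proximal steps, whatever the weights
(Corollary~\ref{cor:disc}).

\head{Remarks.}
We do not know the right exponent in Theorem~\ref{th:sub}, which lies between
$1$ and $2$. Theorem~\ref{th:lower} uses two different vertex weights, and we
do not know whether Theorem~\ref{th:main} is tight for unit weights.

\subsection{Related Work}

\noindent\emph{Hypergraph Diffusion.}
Ikeda, Miyauchi, Takai and Yoshida~\cite{IMTY18} obtained global existence from
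monotone operator theory, and used the trajectory to find sparse cuts. Ikeda
and Uchida~\cite{IU21} proved decay estimates that depend on the weights.
Yoshida~\cite{Yos26} solves Laplacian systems of undirected hypergraphs in
almost-linear time.

\smallskip\noindent\emph{Two-Variable Structure of Submodularity.}
A sublattice of a finite product of chains is determined by its two-dimensional
projections~\cite{Top76}. The join-of-meets formula in Section~\ref{sec:split}
is the classical device behind this fact. Devanur et al.~\cite{DDSSS13} used
the same structure to approximate submodular set functions by directed cuts.
The closest precedent that we know for our count over pairs is due to Goemans,
Gupta and Jaillet~\cite{GGJ17}. They used ring families to give a quadratic
bound on geometrically growing sequences of submodular values.

\smallskip\noindent\emph{Discrete Convex Analysis.}
In the Markovian case, our splitting lemma is a relative of the exchange
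property of the conjugate function~\cite{Mur03}. Murota and
Shioura~\cite{MS14} determined the number of steps of steepest descent for
L$^\natural$-convex functions on $\mathbb Z^n$. That is a different process,
which moves along $0/1$ vectors and their negatives.

\head{Paper Organization.}
Section~\ref{sec:prelim} reduces all the processes to one kind of finite
sequence, and Section~\ref{sec:split} proves the splitting lemma. The upper
bounds are in Sections~\ref{sec:length} and~\ref{sec:submodular}, the lower
bound is in Section~\ref{sec:lower}, and the applications are in
Section~\ref{sec:apps}.

\section{Diffusion Processes and Descent Sequences}\label{sec:prelim}

Let $\W$ be the diagonal matrix of vertex weights. Subgradients refer to the
pairing $p\cdot f=\sum_up_uf_u$, so $p\cdot f\le\ns p\nw f$ and
$\nw{\W^{-1}p}=\ns p$. A \emph{proximal step} of size $\tau>0$ from $f$ leads
to the unique $g$ such that $g=f-\tau\W^{-1}p$ for some $p\in\partial\Phi(g)$.

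\begin{fact}[Gradient Flow~\cite{Bre73}]\label{fact:flow}
For every potential $\Phi$ and every $f(0)$, there is a unique Lipschitz curve
$f:[0,\infty)\to\R^N$ with $-\W f'(t)\in\partial\Phi(f(t))$ for almost all $t$.
Its distance to each minimizer is non-increasing, and
$\frac{d}{dt}\Phi(f)=-\nw{f'}^2$ almost everywhere. The result of
$\lfloor t/\tau\rfloor$ proximal steps of size $\tau$ from $f(0)$ tends to
$f(t)$ as $\tau\to0$.
\end{fact}

\head{Relationship with the Diffusion Rules.}
The subgradients of $\Q$ at $f$ are the restrictions to $N$ of the vectors
$\sum_ew_e[\Delta_e(f)]^+(\pi_e-\pi'_e)$. Here $\pi_e$ is a probability
distribution on the maximizers of $f$ in $\mathsf T_e$, and $\pi'_e$ is one on
the minimizers of $f$ in $\mathsf H_e$. Hence the rules
\textsf{R(0)}--\textsf{R(2)} of~\cite{CTWZ17} say exactly that
$-\W f'\in\partial\Q(f)$.

\begin{lemma}[Hypergraph Form Is Markovian]\label{lem:Q}
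For every choice of the stationary densities $f_T$, the function $\Q$ is a
Markovian potential.
\end{lemma}

\begin{proof}
The function $\Q$ is convex. Truncating all coordinates to a compact interval
containing the stationary densities does not increase it, so it attains its
minimum.

Fix an edge $e$ and $f,g\in\R^V$. Let $a,a'$ be the maxima of $f,g$ on the
tail, and $b,b'$ their minima on the head. Then
\[
\Delta_e(f\vee g)\le (a\vee a')-(b\vee b'),\qquad
\Delta_e(f\wedge g)\le (a\wedge a')-(b\wedge b').
\]
The two right-hand sides lie between $a-b$ and $a'-b'$, and have the same sum
as these two numbers. Since $x\mapsto([x]^+)^2$ is convex and non-decreasing,
$\Q$ is submodular on $\R^V$. It is also invariant under adding a constant to
all of $V$. Therefore $\widehat\Q(f_N,c)=\Q(f_N,f_T+c\vec1)$. This is
submodular, because $(f_N,c)\mapsto(f_N,f_T+c\vec1)$ preserves $\vee$ and
$\wedge$.
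\end{proof}

A \emph{minorant} of $\Phi$ is an affine function $\ell(g)=p\cdot g-\beta$ with
$\ell\le\Phi$. We call $p$ its \emph{slope}.

\begin{definition}[Descent Sequence]
A sequence $f^0,\dots,f^K$ is a \emph{descent sequence} if for each $k\ge1$
there are $\tau_k>0$ and a minorant $\ell_k$ with slope $p^k$ such that
\begin{equation}\label{eq:descent}
f^k=f^{k-1}-\tau_k\W^{-1}p^k,\qquad
\Phi(f^k)\le\ell_k(f^{k-1})-\tfrac34\tau_k\ns{p^k}^2 .
\end{equation}
Its length is $\sum_k\nw{f^k-f^{k-1}}$.
\end{definition}

A proximal step satisfies~\eqref{eq:descent} with the supporting minorant at
$f^k$. A gradient step with $\tau_k\le\frac1{2\lambda}$ satisfies it with the
tangent at $f^{k-1}$, if $\ns{\nabla\Phi(f)-\nabla\Phi(g)}\le\lambda\nw{f-g}$
for all $f,g$. By Fact~\ref{fact:flow}, every polygon inscribed in the flow is
a limit of polygons inscribed in proximal sequences. So it suffices to prove
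Theorems~\ref{th:main} and~\ref{th:sub} for descent sequences.

\head{Normalization.}
Both classes of potentials are invariant under translating the argument and
adding constants. In the upper bounds we therefore assume that
\[
\Phi\ge0,\qquad\Phi(0)=0,\qquad R=\nw{f^0}.
\]
Every minorant then has $\beta\ge0$. Submodularity gives
\begin{equation}\label{eq:subadd}
\max\{\Phi(f\vee g),\Phi(f\wedge g)\}\le\Phi(f)+\Phi(g),
\end{equation}
and the same holds for $\widehat\Phi$ in the Markovian case.

\section{Splitting a Minorant into Arcs}\label{sec:split}

We add a \emph{ground} vertex $o$, and put $g_o:=0$ for $g\in\R^N$. Let
$\chi_u\in\R^N$ be the indicator vector of $u\in N$, and let $\chi_o:=0$. An
\emph{arc} is an ordered pair of distinct elements of $N\cup\{o\}$. There are
$M:=n(n+1)$ arcs. Define the cones
\[
C_{uv}:=
\begin{cases}
\{\lambda(\chi_u-\chi_v):\lambda\ge0\}&\text{in the Markovian case,}\\
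\{\lambda\chi_u-\lambda'\chi_v:\lambda,\lambda'\ge0\}
&\text{in the general submodular case.}
\end{cases}
\]

\begin{lemma}[Splitting]\label{lem:split}
Let $\ell(g)=p\cdot g-\beta$ be a minorant of $\Phi$. There are minorants
$\ell_{uv}(g)=p^{uv}\cdot g-\beta_{uv}$, one for each arc, such that
$p^{uv}\in C_{uv}$ and
\[
\sum p^{uv}=p,\qquad\sum\beta_{uv}\le\beta,\qquad
\sum\ns{p^{uv}}^2\le\ns p^2 .
\]
\end{lemma}

\begin{proof}
Let $A:=\{u:p_u>0\}\cup\{o\}$ and $B:=\{v:p_v<0\}\cup\{o\}$. For
$(u,v)\in A\times B$, including $(o,o)$ with $C_{oo}=\{0\}$, define
\[
\phi_{uv}(y):=\inf\{\Phi(g):q\cdot g\ge q\cdot y\text{ for all }q\in C_{uv}\}.
\]
This is a finite non-negative convex function of $y$. We claim that
\begin{equation}\label{eq:dominate}
\ell(y)\le\sum_{(u,v)\in A\times B}\phi_{uv}(y)\qquad\text{for all }y\in\R^N.
\end{equation}

Choose any feasible point $g^{uv}$ for each infimum, and view it as a vector on
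$N\cup\{o\}$. In the general case, feasibility means that
\begin{equation}\label{eq:feasible}
g^{uv}_u\ge y_u\quad\text{and}\quad g^{uv}_v\le y_v .
\end{equation}
In the Markovian case, it means that $g^{uv}_u-g^{uv}_v\ge y_u-y_v$. We then
add a constant to all coordinates of $g^{uv}$, including $o$, so that
$g^{uv}_u=y_u$. This achieves~\eqref{eq:feasible} and does not change
$\widehat\Phi(g^{uv})$. In both cases, put
\[
z:=\bigvee_{u\in A}\ \bigwedge_{v\in B}g^{uv}.
\]
By~\eqref{eq:feasible}, $z_u\ge y_u$ for $u\in A$ and $z_v\le y_v$ for
$v\in B$. In particular $z_o=0$, so we may view $z$ as a vector in $\R^N$, and
$\ell(y)\le\ell(z)\le\Phi(z)$. Repeated use of~\eqref{eq:subadd} gives
$\Phi(z)\le\sum\widehat\Phi(g^{uv})$. Taking infima
proves~\eqref{eq:dominate}.

In terms of convex conjugates, \eqref{eq:dominate} says that
$(\sum\phi_{uv})^*(p)\le\beta$. The conjugate of a sum of finite convex
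functions is the infimal convolution of their conjugates, and the infimum is
attained~\cite[Theorem~16.4]{Roc70}. So there are vectors $p^{uv}$ with
$\sum p^{uv}=p$ and $\sum\phi_{uv}^*(p^{uv})\le\beta$.

The constraint defining $\phi_{uv}$ says that $y-g$ lies in the polar cone of
$C_{uv}$. Hence $\phi^*_{uv}$ equals $\Phi^*\ge0$ on $C_{uv}$ and is $+\infty$
elsewhere. Thus $p^{uv}\in C_{uv}$, and $\beta_{uv}:=\Phi^*(p^{uv})$ defines a
minorant. We drop the pair $(o,o)$, whose slope is zero, and give the zero
minorant to all arcs outside $A\times B$.

Finally, in each coordinate the vectors $p^{uv}$ are all non-negative or all
non-positive. The sum of their squares in that coordinate is therefore at most
the square of their sum.
\end{proof}

We use the lemma in the following form.

\begin{corollary}[Constraints and Their Shares]\label{cor:pieces}
Let $\ell(g)=p\cdot g-\beta$ be a minorant, and suppose $h:=\ell(f)>0$. Put
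$d:=h/\ns p$ and $\sigma:=\beta/\ns p$. There is a family of \emph{pieces}
$(\nu,b,\mu,\theta)$, at most one for each arc $(u,v)$, with $\nu\in C_{uv}$,
$\ns\nu=1$, $b\ge0$ and $\mu,\theta>0$, such that
\begin{equation}\label{eq:sums}
\sum\theta=1,\qquad\sum\mu^2\le1,\qquad\sum\mu b\le\sigma .
\end{equation}
With $\rho:=\theta/\mu$, each piece satisfies
\begin{equation}\label{eq:piece}
\nu\cdot f\ge b+\rho d,\qquad\text{and}\qquad
\nu\cdot g\le b+\tfrac12\rho d\quad\text{whenever }\Phi(g)\le\tfrac12\theta h .
\end{equation}
\end{corollary}

\begin{proof}
Note that $p\ne0$, since $h>0$ and $\beta\ge0$. Keep the minorants of
Lemma~\ref{lem:split} that are positive at $f$. Their slopes are non-zero, and
their values at $f$ sum to at least $h$. Write each as
$\ell_{uv}(g)=\ns p\,\mu\,(\nu\cdot g-b)$, and choose the shares $\theta$
proportional to these values with $\sum\theta=1$. Then~\eqref{eq:sums} follows
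from the lemma. The inequalities~\eqref{eq:piece} follow from
$\ell_{uv}(f)\ge\theta h$ and $\ell_{uv}(g)\le\Phi(g)$.
\end{proof}

\section{Length of the Diffusion Process}\label{sec:length}

In this section we prove Theorem~\ref{th:main}. Fix a descent sequence of
length $L>0$, with its steps of length zero deleted, and a parameter $\eps>0$.

\head{Proof Strategy.}
We introduce a clock in which $\Phi$ decays at least exponentially. Each moment
is charged to the decrease of $\nw f^2$, to a much larger movement nearby in
time, or to the constraints of Corollary~\ref{cor:pieces}. Only the last charge
uses the Markov property.

\subsection{A Logarithmic Clock}\label{sec:clock}

Write $\ell_k(g)=p^k\cdot g-\beta_k$, and define
\[
s_k:=\tau_k\ns{p^k},\quad h_k:=\ell_k(f^{k-1}),\quad
d_k:=\frac{h_k}{\ns{p^k}},\quad\sigma_k:=\frac{\beta_k}{\ns{p^k}},\quad
\kappa_k:=\frac{3s_k}{4d_k}.
\]
Thus $s_k$ is the length of step $k$. By~\eqref{eq:descent}, we have $h_k>0$
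and
\begin{equation}\label{eq:decay}
0\le\Phi(f^k)\le(1-\kappa_k)h_k,\qquad h_k\le\Phi(f^{k-1}).
\end{equation}
In particular $\kappa_k\in(0,1]$, that is, $s_k\le\frac43d_k$. Since
$p^k\cdot f^{k-1}=h_k+\beta_k$,
\begin{equation}\label{eq:energy}
\nw{f^{k-1}}^2-\nw{f^k}^2=2s_k(d_k+\sigma_k)-s_k^2\ge\tfrac23s_k(d_k+\sigma_k).
\end{equation}
Hence $R>0$, and all the points have norm at most $R$.

Let $t_0:=0$ and $t_k:=\kappa_1+\dots+\kappa_k$. For $t\in(t_{k-1},t_k]$, put
\[
X(t):=f^k,\qquad Y(t):=f^{k-1},\qquad d(t):=d_k,\qquad\sigma(t):=\sigma_k .
\]
Also put $X(t):=f^0$ for $t\le0$, and $X(t):=0$ for $t>t_K$. Then
\begin{equation}\label{eq:L}
L=\frac43\int_0^{t_K}d(t)\,dt .
\end{equation}

The \emph{pieces at time} $t\in(t_{k-1},t_k]$ are those that
Corollary~\ref{cor:pieces} gives for $\ell_k$ and $f^{k-1}$.
By~\eqref{eq:decay}, $\Phi(X(t'))\le h_ke^{-(t'-t)}$ for all $t'\ge t$. So each
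of them satisfies
\begin{equation}\label{eq:future}
\nu\cdot Y(t)\ge b+\rho d(t),\qquad
\nu\cdot X(t')\le b+\tfrac12\rho d(t)\quad
\text{for all }t'\ge t+\ln\tfrac2\theta .
\end{equation}
Observe also that $Y(t)=X(t_{k-1})$ and $t_{k-1}\ge t-1$.

\head{Averaging over Delays.}
For a bounded non-increasing function $\varphi:\R\to\R$, define
\[
\Av\varphi(t):=\int_0^\infty\big(\varphi(t-1)-\varphi(t+a)\big)e^{-a/2}\,da .
\]
The integral of $\varphi(t-1)-\varphi(t+a)$ over $t\in\R$ is
$(1+a)(\sup\varphi-\inf\varphi)$. Therefore
\begin{equation}\label{eq:Aupper}
\int_\R\Av\varphi(t)\,dt=6(\sup\varphi-\inf\varphi).
\end{equation}
Restricting the defining integral to $a\ge\ln\frac2\theta$ gives, for
$\theta\in(0,1]$,
\begin{equation}\label{eq:Alower}
\Av\varphi(t)\ge\sqrt{2\theta}\,
\big(\varphi(t-1)-\varphi(t+\ln\tfrac2\theta)\big).
\end{equation}

Let $\Lambda(t)$ be the length of the part of the polygon $f^0,\dots,f^K,0$
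that remains after $X(t)$. This is a non-increasing function with values in
$[0,L+R]$. Call $t\in(0,t_K]$ \emph{critical} if
\[
d(t)+\sigma(t)<\eps\qquad\text{and}\qquad\Av\Lambda(t)<16\,d(t),
\]
and let $I$ be the set of critical times.

\begin{lemma}[Reduction to Critical Times]\label{lem:critical}
We have $\displaystyle L\le R+\frac{3R^2}\eps+\frac83\int_Id(t)\,dt$.
\end{lemma}

\begin{proof}
By~\eqref{eq:energy}, the steps with $d_k+\sigma_k\ge\eps$ have total length at
most $3R^2/(2\eps)$. By~\eqref{eq:Aupper}, the times with $\Av\Lambda\ge16d$
contribute at most $\frac43\cdot\frac6{16}(L+R)=\frac12(L+R)$
to~\eqref{eq:L}. Subtracting $L/2$ from both sides gives the claim.
\end{proof}

\begin{lemma}[Good Pieces]\label{lem:good}
At a critical time, call a piece \emph{good} if
\begin{equation}\label{eq:good}
\frac{\sqrt\theta}2\le\rho\le\frac{23}{\sqrt\theta}
\qquad\text{and}\qquad b+\rho d\le5\eps\rho .
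\end{equation}
The shares $\theta$ of the good pieces sum to at least $\frac12$.
\end{lemma}

\begin{proof}
By~\eqref{eq:future}, the points $Y(t)$ and $X(t+\ln\frac2\theta)$ are at
distance at least $\rho d/2$. Hence~\eqref{eq:Alower} gives
$\sqrt{2\theta}\,\rho d/2\le\Av\Lambda(t)<16d$. So every piece has
$\rho\le23/\sqrt\theta$.

By~\eqref{eq:sums}, the pieces with $\theta<\mu^2/4$ have total share at most
$\frac14$. Since $\sigma<\eps$, so do the pieces with $\theta<\mu b/(4\eps)$.
Every other piece has $\rho\ge\sqrt\theta/2$ and $b\le4\eps\rho$. It is good
because $d<\eps$.
\end{proof}

\subsection{Charging the Arcs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In the Markovian case, each of the $M$ cones $C_{uv}$ contains exactly one unit
vector $\nu$, and different arcs give different vectors. For each of them,
define
\[
\varphi_\nu(t):=\psi\Big(\max_{t'\ge t}\ \nu\cdot X(t')\Big),
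\qquad\text{where }\psi(c):=\frac{\eps c}{\eps+c}.
\]
The maximum is non-negative because $X$ ends at $0$. So $\varphi_\nu$ is
non-increasing with values in $[0,\eps]$.

Consider a good piece at a critical time $t$. Since $\psi'(c)=(1+c/\eps)^{-2}$,
it follows from~\eqref{eq:future} and~\eqref{eq:good} that
\[
\varphi_\nu(t-1)-\varphi_\nu(t+\ln\tfrac2\theta)
\ge\psi(b+\rho d)-\psi(b+\tfrac12\rho d)
\ge\frac{\rho d}{2(1+5\rho)^2}\ge\frac{\sqrt\theta\,d}{1174}.
\]
The last step uses
$(1+5\rho)^2/\rho=1/\rho+10+25\rho\le(2+10+575)/\sqrt\theta$.
By~\eqref{eq:Alower}, $\Av\varphi_\nu(t)\ge\theta d/850$. Summing over the good
pieces gives
\[
d(t)\le1700\sum_\nu\Av\varphi_\nu(t)\qquad\text{for all }t\in I.
\]
Now~\eqref{eq:Aupper} yields $\int_Id\le10200M\eps$, and
Lemma~\ref{lem:critical} gives
\[
L\le R+\frac{3R^2}\eps+27200M\eps .
\]
With $\eps:=R/(100\sqrt M)$, we obtain $L\le(1+572\sqrt M)R\le600(n+1)R$.
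\end{proof}

\head{Submodular Hypergraphs.}
The proof used only convexity and inequality~\eqref{eq:subadd} for
$\widehat\Phi$. It therefore also covers the diffusion on submodular
hypergraphs~\cite{LM18,Yos19} without stationary vertices. There
$\Q=\frac12\sum_ew_eF_e^2$, where each $F_e$ is a Lov\'asz extension that is
non-negative, convex, submodular and invariant under adding constants. By
Minkowski's inequality, $\sqrt\Q$ is convex and satisfies~\eqref{eq:subadd}.
Every non-zero proximal step for $\Q$ is a proximal step for $\sqrt\Q$ of some
other size. So the flow of $\Q$ again has length at most $600(n+1)R$.

\section{Submodular Potentials via a Planar Cutting Problem}
\label{sec:submodular}

In this section we prove Theorem~\ref{th:sub}. An arc now has a continuum of
directions, so we cannot give each direction its own budget. We round the
directions to a grid, and pay for the error with a small multiple of the length
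itself.

\begin{lemma}[Planar Cuts]\label{lem:planar}
For $k=0,\dots,J$, let $(a_k,y_k)\in[-2R,2R]\times\R$, $\alpha_k\in[0,1]$ and
$b_k\in[0,D]$. Suppose that $y_l\ge\alpha_ka_l-b_k$ whenever $l>k$. Then, for
every $\eta\in(0,1]$,
\[
\sum_{k=1}^J[\alpha_ka_k-b_k-y_k]^+
\le6R+\frac{5D}\eta+\eta\sum_{k=1}^{J-1}|a_{k+1}-a_k| .
\]
\end{lemma}

\begin{proof}
For $1\le k\le J+1$, let $G_k(a):=\max_{l<k}(\alpha_la-b_l)$. Since
$y_k\ge G_k(a_k)$, the $k$-th term on the left is at most
$(G_{k+1}-G_k)(a_k)$.

Let $I_k$ be the interval spanned by $\alpha_0,\dots,\alpha_{k-1}$. On $I_k$,
the conjugate $G_k^*$ has values in $[0,D]$, and $G^*_{k+1}\le G^*_k$. Put
\[
S_k:=I_k\cap(\alpha_0+\eta\mathbb Z),\qquad
P_k(a):=\max_{\alpha\in S_k}\big(\alpha a-G^*_k(\alpha)\big),\qquad
E_k:=G_k-P_k\ge0 .
\]
The sets $S_k$ are non-empty and increasing, and have at most $2/\eta$
elements.

\smallskip\noindent\emph{Rounding error.}
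Suppose that $G_k$ and $P_k$ are differentiable at $a$. The concave function
$\alpha\mapsto\alpha a-G_k^*(\alpha)$ is maximized at $G_k'(a)$, so its maximum
over $S_k$ is attained within $\eta$ of $G_k'(a)$. Thus $E_k$ is
$\eta$-Lipschitz. Also $E_k(0)\le D$. Summation by parts gives
\[
\sum_{k=1}^J(E_{k+1}-E_k)(a_k)\le D+2\eta R+\eta\sum_{k=1}^{J-1}|a_{k+1}-a_k| .
\]

\noindent\emph{Grid directions.}
Let $\alpha$ attain the maximum in $P_{k+1}(a_k)$. If $\alpha\in S_k$, then
$(P_{k+1}-P_k)(a_k)\le G_k^*(\alpha)-G^*_{k+1}(\alpha)$. These terms total at
most $D$ for each grid point. If $\alpha\notin S_k$, comparison with the
nearest point of $S_k$ gives
$(P_{k+1}-P_k)(a_k)\le D+2\eta R\,|S_{k+1}\setminus S_k|$. Therefore
\[
\sum_{k=1}^J(P_{k+1}-P_k)(a_k)\le\frac2\eta(2D+2\eta R).
\]
Adding the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sub}]
Scaling coordinates by positive factors preserves submodularity, so we may
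assume that all vertex weights are $1$. We use the notation of
Section~\ref{sec:clock}. Let $L_u:=\sum_k|f^k_u-f^{k-1}_u|$, so that $L_o=0$
and $\sum_uL_u\le\sqrt n\,L$.

For an integer $m\ge1$, put $D_m:=115\eps2^{m/2}$. For an arc $(u,v)$ and
$t\in(0,t_K]$, let $Z_{uv,m}(t)$ be the maximum of $[\nu\cdot Y(t)-b']^+$ over
all unit vectors $\nu\in C_{uv}$ and $b'\in[0,D_m]$ such that
\[
\nu\cdot X(t')\le b'\qquad\text{for all }t'\ge t+m+1 .
\]
If there is no such constraint, put $Z_{uv,m}(t):=0$. This is a step function
of $t$.

\smallskip\noindent\emph{Charging critical times.}
At a critical time, the good pieces with $\theta\ge\frac1{4M}$ have total share
at least $\frac14$. For such a piece, choose $m$ with
$2^{-m}<\theta\le2^{1-m}$. Then $m\le\log_2(8M)$.
By~\eqref{eq:future} and~\eqref{eq:good}, the offset $b':=b+\rho d/2$ is
admissible, and $Z_{uv,m}(t)\ge\rho d/2\ge\sqrt\theta\,d/4$. Hence
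\begin{equation}\label{eq:dZ}
d(t)\le23\sum_{(u,v)}\ \sum_{1\le m\le\log_2(8M)}2^{-m/2}Z_{uv,m}(t)
\qquad\text{for all }t\in I.
\end{equation}

\noindent\emph{Budget of an arc.}
Fix $(u,v)$, $m$ and an arithmetic progression with difference $m+2$. List in
increasing order its members $t\in(0,t_K]$ with $Z_{uv,m}(t)>0$, and choose a
maximizing constraint for each. Since $Y(t)=X(t')$ for some $t'\ge t-1$, each
listed point $Y(t)$ satisfies the constraints of all earlier members.

Write $\nu=\lambda(\alpha\chi_u-(1-\alpha)\chi_v)$, with $\alpha\in[0,1]$ and
$\lambda\in[1,\sqrt2]$. In the coordinates $a=g_u+g_v$ and $y=g_v$, the
constraint $\nu\cdot g\le b'$ reads $y\ge\alpha a-b'/\lambda$. The first listed
value of $Z_{uv,m}$ is at most $R$, and Lemma~\ref{lem:planar} bounds the sum
of the others up to the factor $\sqrt2$. Integrating over the offset of the
progression gives
\[
\int_0^{t_K}Z_{uv,m}(t)\,dt
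\le10(m+2)\Big(R+\frac{D_m}\eta+\eta(L_u+L_v)\Big).
\]

The series $\sum_m(m+2)2^{-m/2}$ converges, and
$\sum_{(u,v)}(L_u+L_v)\le2n^{3/2}L$. By~\eqref{eq:dZ} and
Lemma~\ref{lem:critical}, there is an absolute constant $C\ge1$ such that
\[
L\le\frac{3R^2}\eps
+C\Big(MR+\frac{M\eps\log^2(8M)}\eta+\eta\,n^{3/2}L\Big).
\]
Take $\eta:=1/(2Cn^{3/2})$ and $\eps:=R/n^2$. Then
$L=O(n^2+n^{3/2}\log^2(8M))R=O(n^2)R$.
\end{proof}

\section{Lower Bound and the Role of Direction}\label{sec:lower}

In this section we prove Theorem~\ref{th:lower}. A heavy vertex pulls many
light vertices up, one at a time, and then sinks below them. Since its arcs are
directed, it does not drag them back. The next heavy vertex pulls them down in
the same way, and so on.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $n=3s$. There are light vertices $x_1,\dots,x_s$ of weight $1$ and initial
density $0$. For each \emph{round} $i=1,\dots,s$, there are two heavy vertices
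$a_i,b_i$ of weight $4s$. For odd $i$, their initial densities are $2$ and
$-6$, and the round consists of the arcs
\[
(a_i,x_1),\ \dots,\ (a_i,x_s),\ (a_i,b_i),
\]
in this order. For even $i$, we negate the densities and reverse each arc. The
initial vector $g^0$ has $\nw{g^0}^2=160s^2$. Since $0$ minimizes $\Q$, we have
$R\le\sqrt{160}\,s$.

\smallskip\noindent\emph{An averaging sequence.}
Process the $K=s(s+1)$ arcs in order, each time replacing the densities of the
two endpoints by their weighted mean. This gives vectors $g^1,\dots,g^K$.

Suppose that an odd round starts with all light densities in $[-2,0]$. Each
averaging with a light vertex lowers $a_i$ by at most
$\frac4{4s+1}<\frac1s$. So $a_i$ stays in $[1,2]$, and each light vertex rises
by at least $1$, to a density in $[1,2]$. Since $a_i$ keeps falling, it is
never above a light vertex that it has already met. The last arc leaves $a_i$
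and $b_i$ at a common density of at most $-2$, where they remain. Even rounds
are symmetric. By induction, the light densities stay in $[-2,2]$, and:
\begin{itemize}
\item[(i)] arc $k$ has positive discrepancy at $g^{k-1}$, and non-positive
discrepancy at $g^l$ for all $l\ge k$;
\item[(ii)] $\sum_k\nw{g^k-g^{k-1}}\ge s^2$.
\end{itemize}

\noindent\emph{Realization by diffusion.}
Give arc $k$ the weight $\delta^k$, and let $\delta\to0$ with $s$ fixed. Divide
time into consecutive windows, where window $k$ has duration $\delta^{-k-1/2}$.
In window $k$, compare the diffusion $f$ with the diffusion $y$ that starts at
$g^{k-1}$ and uses arc $k$ alone. The curve $y$ moves along the segment from
$g^{k-1}$ to $g^k$ at exponential rate at least $\delta^k/(2s)$, so it ends at
$g^k+o(1)$.

By (i), the earlier arcs contribute nothing to $\nabla\Q$ on this segment. The
later arcs contribute $O(\delta^{k+1})$. Since $\nabla\Q$ is monotone,
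$\nw{f-y}$ grows by at most $O(\delta^{k+1})\cdot\delta^{-k-1/2}=o(1)$ during
the window. By induction, $f=g^k+o(1)$ at the end of window $k$. By (ii), the
length is at least $s^2-o(1)$, which exceeds $nR/40$ for small $\delta$.

For small $\delta$, all weighted degrees are less than $1$. We add a loop at
each vertex $u$ to raise its degree to $\omega_u$. Loops do not change $\Q$.
\end{proof}

\begin{proposition}[Undirected Hypergraphs]\label{prop:undirected}
Suppose that $T=\emptyset$ and $\mathsf T_e=\mathsf H_e$ for all $e$. Then the
diffusion process has length at most $\big(2+\frac12\sqrt{n\ln(64n^4)}\big)R$.
\end{proposition}

\begin{proof}
A minimizer is constant on each edge of positive weight, so subtracting it does
not change $\Q$. We may therefore assume that $R=\nw{f(0)}$. Replacing each
edge by a clique with the same weight on every pair gives a quadratic form $q$
with $\Q\le q\le n^2\Q$. Let $0=\lambda_1\le\dots\le\lambda_n$ be the
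eigenvalues of $2q$ with respect to $\nw\cdot$.

The process stops if $\Q(f)=0$. Before that, put $g:=f/\nw f$,
$a:=-f'/\nw f$ and $\D:=2\Q(g)\in(0,\lambda_n]$. By homogeneity,
$\W a\in\partial\Q(g)$ and $\W a\cdot g=\D$. As in~\cite{CTWZ17},
differentiation gives, almost everywhere,
\[
\tfrac{d}{dt}\nw f=-\D\nw f,\qquad\nw{g'}^2=\nw a^2-\D^2=-\tfrac12\D' .
\]
So the length is at most $R+\int\nw f\nw{g'}\,dt$. Let $\kappa:=32n^4$, and let
$U$ be the set of times at which $\D\in[\lambda_i/\kappa,2\lambda_i]$ for some
$i$. By the Cauchy--Schwarz inequality,
\[
\int_U\nw f\nw{g'}
\le\Big(\int\D\nw f^2\Big)^{1/2}\Big(\int_U\frac{-\D'}{2\D}\Big)^{1/2}
\le\frac R2\sqrt{n\ln(2\kappa)} .
\]

At any other time, $2\lambda_i<\D<\lambda_{i+1}/\kappa$ for some $i$. Let $z$
be the projection of $g$ onto the first $i$ eigenvectors. Then $\Q(z)\le\D/4$
and $\lambda_{i+1}\nw{g-z}^2\le n^2\D$. Convexity gives
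$\D/4\le\nw a\nw{g-z}$. Hence $\nw a^2\ge\D\lambda_{i+1}/(16n^2)\ge2\D^2$, and
so $\nw{g'}^2\ge\D\lambda_{i+1}/(32n^2)$. The integral of
$\nw{g'}=-\D'/(2\nw{g'})$ over the times with this $i$ is thus at most
$\sqrt{32n^2/\kappa}=1/n$. Together, these times contribute at most $R$.
\end{proof}

\section{Applications to Descent Methods}\label{sec:apps}

\subsection{Kurdyka--{\L}ojasiewicz Inequality}

\begin{proof}[Proof of Theorem~\ref{th:KL}]
Normalize so that $f^*=0$ and $\Phi(0)=0$. For each of the $M$ unit vectors
$\nu$ of the arcs, the function
\[
c_\nu(h):=\max\{\nu\cdot g:\nw g\le R,\ \Phi(g)\le h\}\in[0,R]
\]
is concave and non-decreasing. For $h>0$, define
\[
\xi(h):=\frac4h\sum_\nu\int_0^1\big(c_\nu(h)-c_\nu(ah)\big)\frac{da}{\sqrt a},
\qquad\Psi(h):=\int_0^h\xi .
\]
By concavity of $c_\nu$, the function $\xi$ is continuous and non-increasing.
We have $\int_0^\infty(c_\nu(h)-c_\nu(ah))\frac{dh}h\le R\ln\frac1a$ and
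$\int_0^1\ln\frac1a\,\frac{da}{\sqrt a}=4$. Hence $\Psi\le16MR$, and $\Psi$ has
the stated regularity.

Given $f$ and $p$, apply Corollary~\ref{cor:pieces} to the minorant with slope
$p$ that touches $\Phi$ at $f$. Here $h=\Phi(f)$. The pieces with
$\theta\ge\mu^2/2$ have total share at least $\frac12$, and each of them has
$\rho\ge\sqrt{\theta/2}$. By~\eqref{eq:piece},
$c_\nu(h)-c_\nu(ah)\ge\rho d/2$ for $a\le\theta/2$. So the integral for such a
piece is at least $\sqrt{2\theta}\,\rho d/2\ge\theta d/2$. Summing gives
$\Psi'(h)\ge d/h=1/\ns p$.
\end{proof}

\subsection{Following the Whole Trajectory}

Fix a radius $\delta>0$, and start from $f^0:=f(0)$. As long as the closed ball
of radius $\delta$ around $f^{k-1}$ contains no minimizer of $\Phi$, let $f^k$
minimize $\Phi$ over this ball. By the optimality condition, this is a proximal
step of some size $\tau_k>0$, and its length is exactly $\delta$. Let $y(t)$
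traverse the $k$-th segment at constant speed in time $\tau_k$, and stay at the
last point afterwards.

\begin{corollary}[Weight-Free Discretization]\label{cor:disc}
Let $\Phi$ be Markovian, $R>0$, $\eps\in(0,1]$ and $\Gamma:=600(n+1)$. With
$\delta:=\eps^2R/(16\Gamma)$, the procedure stops after at most
$16\Gamma^2/\eps^2$ steps, and $\nw{f(t)-y(t)}\le\eps R$ for all $t\ge0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, both curves have length at most $\Gamma R$. So there
are at most $\Gamma R/\delta$ steps. During step $k$, we have $-\W y'=p^k$ with
$p^k\in\partial\Phi(f^k)$, and $p:=-\W f'\in\partial\Phi(f)$. Monotonicity of
$\partial\Phi$ gives $(p^k-p)\cdot(f-f^k)\le0$, and hence
\[
\frac12\frac d{dt}\nw{f-y}^2\le(p^k-p)\cdot(f^k-y)
\le\delta\big(\nw{y'}+\nw{f'}\big).
\]
Thus $\nw{f-y}\le2\sqrt{\delta\Gamma R}=\eps R/2$ until the last step ends. The
last point is within $\delta$ of a minimizer, and the distance from $f$ to that
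minimizer does not increase. From then on, the error is at most
$\eps R/2+2\delta\le\eps R$.
\end{proof}

\end{document}
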